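# A One-Inequality Proof that Boltzmann Machines Simulate Threshold Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta and Maass converted every threshold circuit with integer weights into a Boltzmann machine of the same size that computes the same function. They also bounded the error probability of this machine for update schedules that reach the gates in order of depth. We give shorter proofs of both theorems, for the same machine and with the same bound. Both rest on one inequality, which follows from the product rule for differences. The simulation theorem is a substitution into this inequality, and the convergence theorem (for schedules independent of the machine's decisions) needs only one further union bound. The inequality also shows that every wrong unit costs at least 1 in consensus.

## 1 INTRODUCTION

A Boltzmann machine ([AHS], [AK]) has finitely many units with states in $\{0,1\}$, and real strengths $S(\{u,v\})$ on some unordered pairs of units, where $u=v$ is allowed. It rates a configuration $x$ by its consensus

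$$C(x)=\sum_{\{u,v\}}S(\{u,v\})\,x(u)\,x(v).$$

A unit that is considered for a state change flips with probability $1/(1+e^{-\Delta C/c})$, where $\Delta C$ is the gain in consensus from flipping that unit alone and $c>0$ is the temperature. The machine *computes* $f:\{0,1\}^n\to\{0,1\}^m$ if, whenever its input units are clamped to some $\underline a$, every global maximum of $C$ shows $f(\underline a)$ on its output units.

Gupta and Maass [GM] constructed from a threshold circuit $T$ a machine $B(T)$ that computes the same function (their Theorem 2.1) and converges quickly (their Theorem 3.1). They prove the first theorem by contradiction: they select a wrong gate of least depth, flip it, and estimate the gain separately for the two possible values of the gate. They prove the second by an induction on depth that carries a probability bound for each gate at all later times.

We instead compare two configurations that may differ in *many* units. This takes three lines of algebra (the Lemma in section 2), with no induction, no extremal gate and no separate cases. The simulation theorem follows by letting one of the configurations be the computation of $T$. The convergence theorem follows by letting them differ in one unit and counting paths.

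The machine, and the idea of making each gate outweigh the feedback from its successors, are taken from [GM]. The one-unit case of our Lemma is their estimate, and our paths unroll their induction. We recall a similar scaling of weights in Parberry's treatment of symmetric nets ([P]; see the survey [SO]), and Moore [Mo] uses geometric scaling for layered networks. Our comparison of proofs is with [GM]; we have not examined the proofs in [P] and [Mo]. Splitting the difference of a quadratic energy is customary in the theory of threshold networks [GFP]. Tracing an error back to a fault is a standard device for noisy automata ([T], [MP]).

Section 2 proves the inequality and the simulation theorem, section 3 treats convergence, and section 4 draws the consequence for $TC^0$. The proofs use no outside results.

## 2 THE SIMULATION

Let $T$ be an acyclic circuit whose nodes are inputs and threshold gates, with some nodes marked as outputs. As in [GM], all weights and thresholds are integers; every Boolean threshold function has such a representation [Mu]. Write $\theta_h$ for the threshold of gate $h$, and $\alpha_{gh}$ for the weight of the edge from $g$ to $h$ (zero if there is no such edge).

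The machine has one unit for each node, and we use the same name for both. For a configuration $x$ and a gate $h$ put

$$M_h(x):=2\Big(\sum_g\alpha_{gh}\,x(g)-\theta_h\Big)+1 .$$

This is an odd integer. The value $F_h(x)$ that gate $h$ computes from the states of its predecessors is 1 if $M_h(x)>0$, and 0 otherwise. We say that $x$ *obeys* $h$ if $x(h)=F_h(x)$. For each input $\underline a$, exactly one configuration extends $\underline a$ and obeys all gates, namely the computation $K_{\underline a}$ of $T$ on $\underline a$.

Working backwards from the gates without successors, define for each gate $g$

$$\lambda_g:=1+2\sum_h|\alpha_{gh}|\,\lambda_h . \tag{1}$$

Let $B(T)$ be the machine with consensus

$$C(x)=\sum_{h\text{ a gate}}\lambda_h\,x(h)\,M_h(x). \tag{2}$$

Thus $S(\{h\})=\lambda_h(1-2\theta_h)$ for each gate $h$, and $S(\{g,h\})=2\lambda_h\alpha_{gh}$ for each edge from $g$ to $h$. These are exactly the strengths of [GM], whose parameter $w$ at gate $h$ is $\lambda_h-1$.

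**Lemma** *Let the configurations $x$ and $y$ agree on the inputs, and let $D$ be the set of gates at which they differ. If $x$ obeys every gate in $D$, then $C(x)-C(y)\ge|D|$.*

**Proof:** The difference $z:=x-y$ vanishes outside $D$. For $g\in D$ we have $z(g)=2x(g)-1$, which is the sign of $M_g(x)$ because $x$ obeys $g$. Hence, by (2) and (1),

$$
\begin{aligned}
C(x)-C(y)&=\sum_h\lambda_h\,z(h)\,M_h(x)+\sum_h\lambda_h\,y(h)\,\big(M_h(x)-M_h(y)\big)\\
&=\sum_{g\in D}\Big(\lambda_g\,|M_g(x)|+2z(g)\sum_h\alpha_{gh}\,\lambda_h\,y(h)\Big)\\
&\ge\sum_{g\in D}\Big(\lambda_g-2\sum_h|\alpha_{gh}|\,\lambda_h\Big)=|D|.\qquad\square
\end{aligned}
$$

**Theorem 2.1** *For every threshold circuit $T$ with integer weights and thresholds, $B(T)$ computes the function of $T$. More precisely, every configuration $y$ that extends $\underline a$ satisfies*

$$C(y)\le C(K_{\underline a})-\#\{g: y(g)\ne K_{\underline a}(g)\},$$

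*so $K_{\underline a}$ is the unique global maximum of the clamped machine.*

**Proof of Theorem 2.1:** Take $x=K_{\underline a}$ in the Lemma. $\square$

**Remarks:**

1. We also recover the observation of [GM] that there is no other *local* maximum. Any other $y$ that extends $\underline a$ disobeys some gate $g$. Flipping $g$ gives a configuration $x$ that obeys $g$, since $g$ is not its own predecessor. The Lemma then gives $C(x)>C(y)$.

2. If $T$ has $s$ gates, summing the bound of Theorem 2.1 over $y$ shows that the clamped Gibbs distribution, proportional to $e^{C/c}$, gives $K_{\underline a}$ probability at least $(1+e^{-1/c})^{-s}$.

## 3 THE SPEED OF CONVERGENCE

For $\delta>0$ let $B^\delta(T)$ be the machine with consensus $\delta C$, and put

$$\varepsilon:=\frac1{1+e^{\delta/c}}.$$

Clamp the inputs to $\underline a$ and start from an arbitrary configuration $k_0$. At each step $\tau=1,2,\dots$ some set of gates is considered for a state change. Each of them decides on the basis of $k_{\tau-1}$, and the result is $k_\tau$. The sets may have any size. As in the proof in [GM], the schedule of these sets is treated as fixed.

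The depth of a node is the length of a longest path to it from an input, and the depth of $T$ is the largest depth of a node. Let $N(T)$ be the number of directed paths of gates that end in an output, with single gates counting as paths. In [GM], $N(T)$ counts the nodes obtained by unfolding $T$ into one tree per output. Those nodes correspond to the paths that end in an output, so our number is at most theirs.

**Theorem 3.1** *Let $T$ be a threshold circuit of depth $d$, with integer weights and thresholds, that computes $f$. Fix a schedule and numbers $0=q_0<q_1<\dots<q_d$ such that, for each $i$, every gate of depth $i$ is considered at some step in $(q_{i-1},q_i]$. Then, for every step $t\ge q_d$, the outputs of $B^\delta(T)$ clamped to $\underline a$ show $f(\underline a)$ at the end of step $t$ with probability at least $1-N(T)\,\varepsilon$.*

**Remarks:**

1. Sequential, partly parallel and fully parallel schedules are all allowed. A random schedule that is independent of the machine's decisions is handled by conditioning on it.

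2. Some such independence is necessary. A scheduler that watches the machine could update an output until it is wrong and then leave it alone.

**Proof of Theorem 3.1:** Call $(g,\tau)$ an *update* if gate $g$ is considered at step $\tau$. The update is *wrong* if $k_\tau(g)\ne K_{\underline a}(g)$, and *faulty* if $k_\tau(g)\ne F_g(k_{\tau-1})$.

*Each update is faulty with probability at most $\varepsilon$.* Given $k_{\tau-1}$, the unit $g$ chooses between the two configurations $x,y$ that agree with $k_{\tau-1}$ outside $g$, where $x$ is the one that obeys $g$. Whichever of them is current, it chooses $y$ with probability $1/(1+e^{\delta(C(x)-C(y))/c})$. By the Lemma this is at most $\varepsilon$.

*Each path names one update.* List a path backwards from its output as $g_1,\dots,g_r$. Put $\tau_0:=t+1$, and let $\tau_j$ be the last step before $\tau_{j-1}$ at which $g_j$ is considered. These steps exist: we have $\tau_0>q_d$, and $\tau_{j-1}>q_{\operatorname{depth}(g_j)}$ implies $\tau_j>q_{\operatorname{depth}(g_j)-1}\ge q_{\operatorname{depth}(g_{j+1})}$. The path *names* the update $(g_r,\tau_r)$, which depends only on the schedule.

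*A wrong output forces a faulty named update.* If an output is wrong in $k_t$, then its one-gate path names a wrong update. Take a longest path that names a wrong update, say $(g,\tau)$. All predecessors of $g$ are correct in $k_{\tau-1}$, since inputs are clamped and a wrong gate would extend the path. So $F_g(k_{\tau-1})=K_{\underline a}(g)\ne k_\tau(g)$, and $(g,\tau)$ is faulty.

At most $N(T)$ updates are named, and the union bound finishes the proof. $\square$

## 4 APPLICATIONS

The proof charges $\varepsilon$ only once for each distinct named update. Suppose that $T$ has $s$ gates and that every gate is considered at every step (unlimited parallelism). Mark all gates as outputs, which does not change $B(T)$, and take $q_i=i$. Then $\tau_j=t+1-j$ with $j\le d$, so at most $sd$ updates are named. Therefore

$$\Pr\,[\,k_t=K_{\underline a}\,]\ge1-sd\,\varepsilon\qquad\text{for all }t\ge d. \tag{3}$$

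This bound covers the whole configuration. Its factor $sd$ is polynomial at any depth, whereas $N(T)$ can be exponential in $d$ even for circuits of width two.

The class $TC^0$ consists of the functions that have threshold circuits of constant depth and polynomial size, with polynomially bounded integer weights. We recover the corollary of [GM] for this class.

**Corollary 4.1** *Fix the temperature $c$. Every function in $TC^0$ is computed by Boltzmann machines of polynomial size with polynomially bounded integer strengths. Under unlimited parallelism, and from any initial configuration, these machines are at their global maximum after a constant number of steps with probability tending to 1 as the input length $n$ grows.*

**Proof:** Let the circuit $T$ for length $n$ have $s$ gates, depth $d$, and weights of absolute value at most $W$. Without changing any gate function we may assume $|\theta_h|\le(n+s)W+1$. By (1), $\lambda_g\le(1+2sW)^{d-1}$ for all $g$. So $B^\delta(T)$ with $\delta=n$ has integer strengths of polynomial size. It computes the function by Theorem 2.1, and by (3) it is at its global maximum after $d$ steps with probability at least $1-sd\,e^{-n/c}$. $\square$
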